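\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[letterpaper, margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\mmax}{\mu_{\max}}
\title{Ranking with Partitioning in Graphs without Bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract} \noindent
Given a connected graph of items with positive values, we ask which rankings can be produced by grouping the items into connected sets. We show that only large items and \emph{bottlenecks}, which are collections of small regions with few neighbors in total, can impose a substantial restriction. If every item has value at most $\eps$ times the smallest target and there is no bottleneck at the scale of any target, then any list of targets summing to at most a $1-7\eps$ fraction of the total value is met by disjoint connected sets, found in polynomial time. The number and spread of the targets are unrestricted, and the linear dependence on $\eps$ is optimal. This is an approximate, unrooted form of the Gy\H{o}ri--Lov\'asz theorem whose hypothesis does not grow with the number of parts, and it determines the maximum rank of a special subset asymptotically. For small items, we apply it to graphs satisfying a weighted toughness condition, to bounded-degree and 3-connected planar graphs satisfying an isoperimetric condition, and to all connected vertex-transitive graphs. Under a hypothesis stronger by a factor of order $\log N$, we also partition the whole graph into $N$ connected districts of nearly equal value.
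\end{abstract}

\section{Introduction}

The claim that a state has the fifth largest economy in the world depends on a measure, and also on a decision about how the rest of the world is grouped. Boardman \cite{boardman} formalized the second dependence. Items are the vertices of a graph, an additive measure $\mu$ gives their values, and any connected set of items may be presented as one entry of a ranking. The {\sc Rank Maximization} problem asks how far down the ranking a special subset $S^*$ can be pushed by grouping the other items.

One bound is immediate. If $S^*$ has value $\lambda$ and the other items have total value $W$, then at most $W/\lambda$ groups can match or exceed it. This \emph{volume bound} ignores the graph. The basic robustness question is therefore when contiguity gives a rank any protection beyond the volume bound. In \cite{boardman}, the bound is attained for connected circulant graphs with uniform values by cutting up a Hamiltonian path. Planar graphs, and further bounds on the maximum rank, are proposed there as future work.

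In the present paper we show that, when single items are small, substantial protection can only come from bottlenecks. A \emph{$(K,\eta)$-bottleneck} is a set of vertices whose components each have value at most $\min(K,W/2)$, and whose total value exceeds $\eta$ times its number of neighbors. Our main result, Theorem \ref{main}, contains the following statement.
\begin{quote}
\emph{Let $G$ be connected and let $0<a_1\le\dots\le a_m$ have sum at most $(1-7\eps)W$. Suppose that every vertex has value at most $\eps a_1$ and that, for each $i$, there is no $(a_i/\eps,\eps a_i)$-bottleneck. Then pairwise disjoint connected sets $P_1,\dots,P_m$ with $\mu(P_i)>a_i$ exist and can be found in polynomial time.}
\end{quote}
Thus the maximum rank is within a factor $1-O(\eps)$ of the volume bound, up to rounding, and the values of the competing entries can be dictated as well. When bottlenecks are present, the theorem still applies after subtracting their excess value. No path of large value is required: the hypothesis can hold when almost all of the value lies on vertices of degree one.

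The paper is organized as follows. Section \ref{general} proves the main theorem and shows that its error term has the right order. Section \ref{special} treats a weighted form of toughness, then bounded-degree and planar graphs in which every region of moderate value has many neighbors, and then vertex-transitive graphs. Section \ref{variants} turns to redistricting, where every vertex must be assigned and all $N$ districts must be nearly equal. There our hypothesis is stronger by a factor of order $\log N$. Section \ref{future} lists what remains open.

The closest classical result is the theorem of Gy\H{o}ri \cite{gyori} and Lov\'asz \cite{lovasz}: an $m$-connected graph has a partition into $m$ connected parts of any prescribed sizes, with prescribed roots. Weighted versions appear in \cite{confluent,chandran}, and a polynomial-time algorithm was recently found by Hajiaghayi et al.\ \cite{polygl}. These results are exact, but in a graph of bounded degree they give only boundedly many parts. For arbitrarily many parts, Casel et al.\ \cite{crown} obtained approximation factor 3 on general graphs, and Bornd\"orfer et al.\ \cite{claw} obtained factor 2 on claw-free graphs. We give up exactness and prescribed roots in exchange for a factor tending to 1 under a hypothesis independent of the number of parts. We do not improve the worst-case factor on graphs with bottlenecks.

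Hamiltonicity theorems give another route to connected partitions. A proof of Chv\'atal's conjecture \cite{chvatal} that sufficiently tough graphs are Hamiltonian has recently been posted \cite{chvatalproof}. Our weighted toughness is a much weaker condition, and it can be arbitrarily large in cubic graphs and in graphs with cut vertices. For vertex-transitive graphs, Ma and Zhao \cite{mazhao} found cycles through a constant fraction of the vertices. An asymptotic version of Lov\'asz's Hamiltonian path conjecture is cited in \cite{almostall} as a working draft; it would imply a qualitative form of our Theorem \ref{transitive}. Among our tools, depth-first search is a standard way to find paths in expanding graphs \cite{krivelevich} and is used for connected partitions in \cite{claw}. The operations and the exponential potential in Lemma \ref{rounding} are adapted from the confluent flow algorithm of Chen et al.\ \cite{confluent}. Our main step is to find a few paths to which the value of the graph can flow with low congestion, and to do so for all target sizes at once.

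\section{The General Case of the Problem} \label{general}

Let $G=(V,E)$ be the graph that remains after the special subset $S^*$ is deleted. We assume that $G$ is connected, since components can be treated separately. Every vertex has a value $\mu(v)>0$. We write $n=|V|$, $W=\mu(V)$ and $\mmax=\max_v\mu(v)$. For $R\subseteq V$, the set $N(R)$ consists of the vertices outside $R$ with a neighbor in $R$, and the components of $R$ are those of $G[R]$. Statements about running time assume rational inputs.

\begin{definition}
A set $R\subseteq V$ is \emph{$K$-scattered} if each of its components has value at most $\min(K,W/2)$. It is a \emph{$(K,\eta)$-bottleneck} if, in addition, $\mu(R)>\eta|N(R)|$. We put
\[
D(K,\eta)=\max\{\mu(R)-\eta|N(R)| : R \text{ is $K$-scattered}\}.
\]
The empty set is allowed, so $D(K,\eta)\ge0$, with equality exactly when there is no $(K,\eta)$-bottleneck.
\end{definition}

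We need three lemmas. The first finds a few paths whose removal leaves only small components. For a rooted tree $T$, let $T_v$ be the set consisting of $v$ and its descendants. Recall that every edge of a graph joins an ancestor to a descendant in any depth-first search tree. Hence all neighbors of $T_v$ are proper ancestors of $v$.

\begin{lemma} \label{dfs}
Let $T$ be a depth-first search tree of a connected graph $H$, let $0<K<\mu(V(H))$, and let $L=\{v:\mu(T_v)\le K\}$. Every component of $L$ has value at most $K$, and $V(H)\setminus L$ can be partitioned into fewer than $\mu(V(H))/K$ paths.
\end{lemma}

\begin{proof}
The components of $L$ are the maximal sets $T_v$ contained in it, since no edge joins two of these sets. The other vertices form a subtree containing the root. The sets $T_v$ below the leaves of this subtree are disjoint and each have value greater than $K$. Finally, a rooted tree with $p$ leaves can be partitioned into $p$ paths.
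\end{proof}

The second lemma moves the remaining value onto such paths fractionally.

\begin{definition}
A \emph{flow to} $Z\subseteq V$ is a collection of paths, each carrying a positive amount. Each path starts outside $Z$ and ends at its first vertex in $Z$, and the total amount starting at $v$ is at most $\mu(v)$.
\begin{itemize}
\item The \emph{unrouted value} is $\mu(V\setminus Z)$ minus the total amount carried.
\item The \emph{inflow} of $v$ is the amount on paths that contain $v$ but do not start there.
\item The \emph{throughput} of $v\notin Z$ is the amount on all paths containing $v$.
\item The \emph{load} of $z\in Z$ is $\mu(z)$ plus its inflow. Loads of sets are defined by addition.
\end{itemize}
\end{definition}

\begin{lemma} \label{flow}
Among flows to $Z$ with all inflows at most $\eta$, the minimum unrouted value is
\[
u_\eta(Z)=\max_{R\subseteq V\setminus Z}\big(\mu(R)-\eta|N(R)|\big).
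\]
An optimal flow and a maximizing set can be found in polynomial time. Moreover, any flow with inflows at most $\eta$ can be turned into an optimal one without decreasing the load of any vertex of $Z$.
\end{lemma}

\begin{proof}
Replace each vertex $v$ by an arc $v^-v^+$ of capacity $\eta$. For $v\notin Z$, add an arc of capacity $\mu(v)$ from a source to $v^+$, and an arc of infinite capacity from $v^+$ to $x^-$ for each neighbor $x$ of $v$. For $z\in Z$, add an arc of infinite capacity from $z^+$ to a sink.

Given a finite cut, let $R$ be the set of $v$ with $v^+$ on the source side. Then $R\cap Z=\emptyset$, and the cut has capacity at least $\mu(V\setminus(Z\cup R))+\eta|N(R)|$. For each $R\subseteq V\setminus Z$, equality holds when the source side consists of the source, the vertices $v^+$ with $v\in R$, and the vertices $v^-$ with $v\in R\cup N(R)$. The formula follows from the max-flow min-cut theorem. The last claim holds because an augmenting path never decreases the flow on an arc entering the sink.
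\end{proof}

The third lemma converts a flow into disjoint connected sets. The loss of each set is bounded by a single throughput, however large its load may be.

\begin{lemma} \label{rounding}
Let $f$ be a flow to $Z$, and let $S_1,\dots,S_p$ be a partition of $Z$ into connected sets with loads $\ell_1,\dots,\ell_p$. Let $\theta_i\ge 0$ bound the throughputs in all components of $G-Z$ adjacent to $S_i$, and let $\theta=\max_i\theta_i$. In polynomial time, we can find pairwise disjoint connected sets $P_i\supseteq S_i$ with
\[
\mu(P_i)\ge \ell_i-\theta_i .
\]
If $f$ has no unrouted value, then these sets partition $V$ and also satisfy $\mu(P_i)\le\ell_i+\theta\log_2p$.
\end{lemma}

\begin{proof}
Replace the value of each vertex outside $Z$ by the amount it sends, and call the resulting measure $\mu'\le\mu$. Start with $P_i=S_i$ and contract each $P_i$ to a \emph{sink}. Regard $f$ as a flow on arcs, cancel directed cycles, and keep only arcs with positive flow. Parallel arcs are always combined. We call the vertices outside the sinks \emph{free}, and ignore free vertices with no outgoing arc, which have $\mu'$-value zero and no incoming arc.

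The load of a sink is $\mu'(P_i)$ plus its incoming flow. Let $e_i$ be its current load minus $\ell_i$, so initially $e_i=0$. A sink is \emph{active} if it has an incoming arc. While there are arcs, apply the first available operation below.

\emph{(1) Absorb.} If a free vertex has exactly one outgoing arc and this arc enters a sink, merge the vertex into that sink. The corresponding set remains connected and all loads are unchanged.

\emph{(2) Cancel.} Form an auxiliary digraph from the current arcs and the reverses of the arcs entering sinks. Suppose that it has a simple directed cycle of length at least three. Let $\delta$ be the least flow on an arc that the cycle uses forwards. Subtract $\delta$ on these arcs, and add $\delta$ on the arcs that it uses in reverse. Flow is conserved at each free vertex, no throughput increases, and no load changes. At least one arc disappears.

\emph{(3) Settle.} Suppose that neither operation applies. Follow the auxiliary digraph from any arc to a strongly connected component $C$ that no arc leaves. Every vertex reached has an outgoing auxiliary arc, so $|C|\ge2$. Every arc of $C$ lies on a cycle, necessarily of length two. As the flow is acyclic, $C$ is a tree whose edges join free vertices to sinks. Its free vertices have degree at least two, because (1) does not apply. Hence a leaf of $C$ is a sink $i$. This sink has exactly one incoming arc, from a vertex $v$ that also has an arc to another sink $j$. Let $x$ and $y$ be the flows from $v$ to $i$ and to $j$.
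\begin{itemize}
\item[(a)] If $e_j-e_i\ge y$, move the amount $y$ from $j$ to $i$.
\item[(b)] Otherwise, move the amount $x$ from $i$ to $j$. Sink $i$ becomes inactive.
\end{itemize}

Every operation removes an arc, and inactive sinks stay inactive. The procedure therefore takes polynomial time, and at the end the load of sink $i$ is $\mu'(P_i)$.

We claim that active sinks always have $e_i\ge0$. In case (a), both new excesses lie in the interval $[e_i,e_j]$. In case (b), the only sink that loses is $i$, and it loses at most the throughput of $v$ as it becomes inactive. The set $P_i$ grows only into components of $G-Z$ adjacent to $S_i$, so $v$ lies in one of them. Since throughputs never increase, the final value of $e_i$ is at least $-\theta_i$. This proves the lower bound.

For the upper bound we may assume $\theta>0$. Consider $\Psi=\sum_{i\text{ active}}2^{e_i/\theta}$, which starts at a value of at most $p$. In case (a), $\Psi$ does not increase, by convexity. In case (b), $x+y\le\theta$ gives $e_j+x\le\min(e_i,e_j)+\theta$, and therefore
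\[
2^{(e_j+x)/\theta}\le 2^{e_i/\theta}+2^{e_j/\theta}.
\]
So $\Psi\le p$ throughout. A sink is active just after its excess increases, so $e_i\le\theta\log_2p$ at all times. If there is no unrouted value, then $\mu'=\mu$ is positive and every vertex is eventually absorbed.
\end{proof}

For a single target size, the plan is now to take the paths of Lemma \ref{dfs}, route everything else to them, cut them into segments of the right load, and round. For targets of different sizes, the paths chosen for small targets could obstruct the flows needed by large ones. We avoid this by meeting the targets in increasing order during one traversal of the search tree.

\begin{theorem} \label{main}
Let $0<\eps<1/7$ and $0<a_1\le\dots\le a_m$. Suppose that $\mmax\le\eps a_1$ and
\[
\sum_{i=1}^m a_i\le(1-7\eps)W-D,\qquad\text{where } D=\sum_{a\in\{a_1,\dots,a_m\}}D(a/\eps,\eps a)
\]
and each distinct target value is counted once in $D$. Then pairwise disjoint connected sets $P_1,\dots,P_m$ with $\mu(P_i)>a_i$ can be found in polynomial time.
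\end{theorem}

\begin{proof}
Assign a \emph{scale} to each target as follows. Put $b_1=a_1$. For $i>1$, put $b_i=b_{i-1}$ if $a_i<2b_{i-1}$, and $b_i=a_i$ otherwise. Every scale is a target value, $b_i\le a_i<2b_i$, and distinct scales differ by a factor of at least 2.

Fix a depth-first search tree $T$ of $G$. For each scale $b$, put
\[
K_b=\min(b/\eps,W/2),\qquad L_b=\{v:\mu(T_v)\le K_b\}.
\]
By Lemma \ref{dfs}, every subset of $L_b$ is $(b/\eps)$-scattered. By Lemma \ref{flow}, we can compute a flow $f_b$ to $V\setminus L_b$ with inflows at most $\eps b$ and unrouted value at most $D(b/\eps,\eps b)$.

We build one flow $f$ from pieces of the flows $f_b$. To \emph{dissolve} a subtree $T_c\subseteq L_b$ at scale $b$, take the paths of $f_b$ that start in $T_c$, cut each at its first vertex outside $T_c$, and add them to $f$. These paths end at proper ancestors of $c$. Algorithm \ref{alg} maintains the index $i$ of the current target and an \emph{open segment} $S$. Loads refer to $f$.

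\begin{algorithm}[ht]
\caption{Given $T$ and the flows $f_b$, compute a flow $f$ and segments $S_1,\dots,S_m$}\label{alg}
\begin{algorithmic}
\State $i\gets1$; $S\gets\emptyset$; $f\gets\emptyset$; \Call{Visit}{root of $T$}
\Procedure{Visit}{$v$}
\For{each child $c$ of $v$, in non-increasing order of $\mu(T_c)$}
    \If{$\mu(T_c)\le K_{b_i}$}
        \State dissolve $T_c$ at scale $b_i$
    \Else
        \State discard $S$; $S\gets\emptyset$; \Call{Visit}{$c$}
    \EndIf
\EndFor
\State append $v$ to $S$
\If{the load of $S$ exceeds $(1+2\eps)a_i$}
    \State $S_i\gets S$; $S\gets\emptyset$; $i\gets i+1$; halt if $i>m$
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

Just before $v$ is appended, $S$ is empty or is a path ending at a child of $v$. So every segment is a path. A vertex receives flow only from subtrees below it, so its load is final when it is appended. If the current index at that time is $i$, this load is at most
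\[
\mmax+\sum_{\text{scales } b\le b_i}\eps b\le3\eps a_i .
\]
Consequently a completed segment $S_i$ has load at most $(1+5\eps)a_i$.

We next bound the total load of the discarded segments. Suppose that a nonempty segment is discarded just before {\sc Visit}$(c)$, at index $i$. Its load is at most $(1+2\eps)a_i<2(1+2\eps)b_i$. The open segment is empty whenever a call to {\sc Visit} begins, so $c$ is not the first child of its parent. By the ordering of the children, $\mu(T_c)\le W/2$. Since $\mu(T_c)>K_{b_i}$, it follows that $K_{b_i}=b_i/\eps$.

The algorithm now descends through first children, without changing $i$, until it reaches a vertex $c^*$ all of whose child subtrees are dissolved. This is the next vertex to be appended, and $\mu(T_{c^*})>b_i/\eps$. Different nonempty discards lead to different vertices $c^*$. These vertices are leaves of the tree of visited vertices, so their subtrees are disjoint. The total discarded load is therefore at most $2(1+2\eps)\eps W$.

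Suppose that the traversal ends before all $m$ segments are complete. Then every vertex has been appended or dissolved, and the dissolved vertices have unrouted value at most $D$. The last open segment has load at most $(1+2\eps)a_i$, where $i$ is an index that was not completed. Accounting for all of the value gives
\begin{align*}
W&\le(1+5\eps)\sum_{i=1}^ma_i+D+2(1+2\eps)\eps W\\
&\le\big((1+5\eps)(1-7\eps)+2\eps+4\eps^2\big)W=(1-31\eps^2)W,
\end{align*}
a contradiction. Hence all the segments are completed.

Let $Z$ be the set of vertices that were not dissolved. Then $f$ is a flow to $Z$, and the components of $G-Z$ are the dissolved subtrees. A subtree adjacent to $S_i$ lies below a vertex of $S_i$. It was therefore dissolved before $S_i$ was completed, at some scale $b\le b_i$. The only paths of $f$ that meet it come from $f_b$, so its throughputs are at most $\mmax+\eps b\le2\eps a_i$. Apply Lemma \ref{rounding} to $S_1,\dots,S_m$, with the other vertices of $Z$ as singletons. We obtain $\mu(P_i)>(1+2\eps)a_i-2\eps a_i=a_i$.
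\end{proof}

By repeatedly deleting a leaf of a spanning tree of $P_i$, we can also arrange that $a_i<\mu(P_i)\le a_i+\mmax$. Alternatively, since $G$ is connected, we can attach the unused vertices to adjacent sets and obtain a partition of $V$.

Recall from \cite{boardman} that the rank of $S^*$ under a partition of $V$ into connected sets is one plus the number of parts whose value exceeds $\mu(S^*)$. For {\sc Rank Maximization}, ties are counted as well. The following holds under either convention.

\begin{corollary} \label{rank}
Let $\lambda=\mu(S^*)$ and $0<\eps<1/7$, and suppose that $\mmax\le\eps\lambda$. The rank of $S^*$ never exceeds $1+\lfloor W/\lambda\rfloor$. Every positive integer up to
\[
1+\left\lfloor\frac{(1-7\eps)W-D(\lambda/\eps,\eps\lambda)}{\lambda}\right\rfloor
\]
is the rank of $S^*$ under some partition, which can be found in polynomial time.
\end{corollary}

\begin{proof}
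The first claim is the volume bound. To obtain rank $1+j$, apply Theorem \ref{main} to $j$ targets equal to $\lambda$, and leave all other vertices as singletons. Each singleton has value less than $\lambda$.
\end{proof}

The error term has the right order, even when items are negligible compared with the targets.

\begin{theorem} \label{sharp}
Let $\eps=1/q$ for an integer $q\ge2$, and let $a\ge2q^2$ be even. There is a connected graph with unit values and no $(a/\eps,\eps a)$-bottleneck, together with an integer $m$ satisfying $ma\le(1-\eps/3)W$, such that the graph does not contain $m$ disjoint connected sets of value at least $a$.
\end{theorem}

\begin{proof}
Take $p$ disjoint cliques of size $(q+\frac12)a$, and add one vertex $z$ adjacent to everything. Let $R$ be $qa$-scattered. If $z\in R$, then $R$ is connected, so $|R|\le W/2\le|N(R)|$. Otherwise, each clique meeting $R$ contains at most $qa$ vertices of $R$ and at least $a/2$ vertices of $N(R)$. In both cases $|R|\le2q|N(R)|\le\eps a|N(R)|$.

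Among disjoint connected sets of size at least $a$, at most one contains $z$ and at most $q$ lie in each clique. So $m=pq+2$ such sets do not exist. As $p\to\infty$, the ratio $ma/W$ tends to $1-\frac1{2q+1}<1-\eps/3$.
\end{proof}

\section{Results for Special Cases} \label{special}

\subsection{Tough Case}

A single condition excludes bottlenecks at all larger scales. Chv\'atal's toughness counts every component left by a deleted set once. The following version counts a component of small value only fractionally.

\begin{definition}
Let $0<\lambda\le W$. We say that $G$ is \emph{$t$-tough at scale $\lambda$} if $\mmax\le\lambda/t$ and, for every $X\subseteq V$,
\[
\sum_C\min(\mu(C),\lambda)\le\frac{\lambda|X|}{t},
\]
where the sum is over the components $C$ of $G-X$ with $\mu(C)\le W/2$.
\end{definition}

\begin{corollary} \label{tough}
Let $G$ be $t$-tough at scale $\lambda$. For every $K\ge\lambda$, there is no $(K,K/t)$-bottleneck. Consequently, if $0<\eps<1/7$ and $t\ge\eps^{-2}$, then for any targets $a_i\ge\lambda$ with sum at most $(1-7\eps)W$, pairwise disjoint connected sets with $\mu(P_i)>a_i$ can be found in polynomial time.
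\end{corollary}

\begin{proof}
The components $C$ of a $K$-scattered set $R$ are components of $G-N(R)$, and each satisfies $\mu(C)\le(K/\lambda)\min(\mu(C),\lambda)$. Summing gives $\mu(R)\le K|N(R)|/t$. For $K=a_i/\eps$ we have $K/t\le\eps a_i$. Also $\mmax\le\lambda/t\le\eps\lambda$, so Theorem \ref{main} applies with $D=0$.
\end{proof}

\subsection{Bounded Degree and Planar Cases}

For geographic data, a natural assumption is that a region holding a noticeable share of a target borders many other units. In the following two cases, this condition on single regions is enough.

\begin{theorem} \label{maps}
Let $0<\lambda\le W$ and $q\ge6$. Suppose that $\mmax\le\lambda/q$, and that every connected set $C$ with $\lambda/q<\mu(C)\le W/2$ has $|N(C)|\ge q$.
\begin{itemize}
\item[(a)] If $G$ has maximum degree $\Delta$, then it is $(q/\Delta)$-tough at scale $\lambda$.
\item[(b)] If $G$ is planar and 3-connected, then it is $(q/6)$-tough at scale $\lambda$.
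\end{itemize}
\end{theorem}

\begin{proof}
Fix $X$, and consider the components $C$ of $G-X$ with $\mu(C)\le W/2$. Each has at least one neighbor, so the hypothesis gives $\min(\mu(C),\lambda)\le(\lambda/q)|N(C)|$. It remains to bound $\sigma=\sum_C|N(C)|$. In case (a), $\sigma\le\Delta|X|$.

In case (b), each $C$ has at least three neighbors. Otherwise 3-connectivity would give $C\cup N(C)=V$, and then $W\le W/2+2\lambda/q<W$. So there are at most $\sigma/3$ such components. Contract them and keep only their edges to $X$. The result is a simple bipartite planar graph with $\sigma$ edges, so $\sigma\le2(|X|+\sigma/3)$. Thus $\sigma\le6|X|$.
\end{proof}

In particular, take $\lambda=\mu(S^*)$. The maximum rank is then at least $(1-O(\sqrt{\Delta/q}))W/\lambda$ in case (a), and at least $(1-O(1/\sqrt q))W/\lambda$ in case (b). For instance, it suffices in case (a) that the number of neighbors of a set of value at most $W/2$ tend to infinity with its size, at any rate, and that $\mmax/\lambda\to0$ with $\Delta$ fixed.

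\subsection{Vertex-Transitive Case}

We now extend the circulant case of \cite{boardman}, in approximate form, to all connected vertex-transitive graphs and to arbitrary measures with small items. Such graphs need not be tough, as cycles show. We use the following form of a theorem of DeVos and Mohar to deal with the exceptions.

\begin{theorem}[{\cite[Theorem 1.9]{devosmohar}}] \label{dm}
Let $G$ be a connected vertex-transitive graph. Let $A$ be a nonempty set with $|A|\le n/2$ and $A\cup N(A)$ connected. Put $k=|N(A)|$, and suppose that $G$ has diameter at least $31(k+1)^2$ and that $|A|>2k^3+k^2$. Then there are positive integers $\sigma,\tau$ with $\sigma\tau\le k/2$ and a cyclically ordered partition of $V$ into blocks of size $\sigma$ such that:
\begin{itemize}
\item the partition and its cyclic adjacency are preserved by all automorphisms;
\item adjacent vertices lie in blocks at cyclic distance at most $\tau$;
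\item $A$ is contained in a union $Q$ of consecutive blocks with $|Q\setminus A|\le k^3/2+k^2$.
\end{itemize}
\end{theorem}

The first half of the next proof uses the method of averaging over shortest paths, as in Babai and Szegedy \cite{babaiszegedy}.

\begin{lemma} \label{dichotomy}
Let $w\ge2$ be an integer and $\Lambda=2^{19}w^{10}$. Let $G$ be connected and vertex-transitive, and suppose that $\Lambda\mmax\le\lambda\le W$. Then at least one of the following holds.
\begin{itemize}
\item[(i)] $G$ is $(w/250)$-tough at scale $\lambda$.
\item[(ii)] $V$ has a partition into connected sets $U_1,\dots,U_p$, each with at most $\Lambda$ vertices, such that $U_j$ is adjacent to $U_{j+1}$ for all $j<p$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $n\ge\Lambda$. Let $\gamma_j$ be the number of vertices in a ball of radius $2^j-1$. Choose $r=2^h$ with $64w^4\le r<128w^4$, and put $s=wr$.

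\emph{Case 1: $\gamma_h\ge s$.} Fix $X\subseteq V$. For a component $C$ of $G-X$, let $\pi_j(C)$ count the pairs $(x,y)$ with $x\in C$, $y\notin C$ and distance less than $2^j$. For every ordered pair of vertices at distance less than $2^j$, choose a shortest path uniformly at random. By transitivity, the expected number of chosen paths through a vertex is the same for all vertices, and so is at most $2^j\gamma_j$. A path for a pair counted by $\pi_j(C)$ must meet $X$. Therefore
\begin{equation} \label{pairs}
\sum_C\pi_j(C)\le2^j\gamma_j|X|.
\end{equation}
If $|C|\le\gamma_j/2$, then $\pi_j(C)\ge|C|\gamma_j/2$. Hence
\begin{equation} \label{smallcomps}
\sum_{C:\,|C|\le\gamma_j/2}|C|\le2^{j+1}|X|.
\end{equation}

We next show that $\gamma_j/2<|C|\le n/2$ implies $\pi_{j+1}(C)\ge\gamma_j^2/4$. Call a vertex \emph{rich} if more than half of its ball of radius $2^j-1$ lies in $C$. By double counting, not every vertex is rich. If none is rich, then $\pi_j(C)\ge|C|\gamma_j/2\ge\gamma_j^2/4$. Otherwise, some rich vertex is adjacent to a vertex that is not rich. Their two balls supply at least $\gamma_j^2/4$ pairs at distance at most $2(2^j-1)+1<2^{j+1}$.

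Let $J\ge h$ be least with $\gamma_{J+1}\le4\gamma_J$, which exists because $G$ is finite. For $h\le j\le J$ we have $\gamma_j\ge4^{j-h}w2^h$, that is, $2^j/\gamma_j\le2^{h-j}/w$. For $h\le j<J$, inequality \eqref{smallcomps} at $j+1$ shows that the number of components with $\gamma_j/2<|C|\le\gamma_{j+1}/2$ is at most $8\cdot2^j|X|/\gamma_j$. These bounds sum to at most $16|X|/w$. By \eqref{pairs} at $J+1$, the number of components with $\gamma_J/2<|C|\le n/2$ is at most
\[
\frac{2^{J+1}\gamma_{J+1}|X|}{\gamma_J^2/4}\le\frac{32\cdot2^J|X|}{\gamma_J}\le\frac{32|X|}{w}.
\]
By \eqref{smallcomps} at $h$, the components with $|C|\le\gamma_h/2$ have total size at most $2r|X|=2s|X|/w$. Altogether, $\sum_{|C|\le n/2}\min(|C|,s)\le50s|X|/w$. Since $\mmax\le\lambda/s$, it follows that
\[
\sum_{C:\,|C|\le n/2}\min(\mu(C),\lambda)\le\frac{50\lambda|X|}{w},\qquad\text{and also}\qquad\mu(X)\le\frac{50\lambda|X|}{w}.
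\]
There may be one further component, with more than $n/2$ vertices. If its value is at most $W/2$, then its complement has value at least $\lambda/2$. By subadditivity of $x\mapsto\min(x,\lambda)$, the last display then gives $\lambda/2\le100\lambda|X|/w$. So this component contributes at most $\lambda\le200\lambda|X|/w$, and (i) holds.

\emph{Case 2: $\gamma_h<s$.} Since $n\ge10s$, the diameter is at least $r$. Among the spheres of radii $r/2,\dots,r-1$ about a fixed vertex, one has $k<2w$ vertices. Let $A$ be the ball strictly inside it, so that $|N(A)|=k$ and $r/2\le|A|<s$. The choice of $r$ gives $r\ge31(k+1)^2$ and $r/2>2k^3+k^2$. Theorem \ref{dm} therefore applies, and $\sigma\tau<w$.

The set $Q$ consists of at least $r/(2w)\ge32w^3$ blocks, of which at most $8w^3$ are not contained in $A$. So $A$ contains three consecutive blocks. Put $d=2r$. Any two vertices of $A$ are at distance at most $d$. By transitivity, the same holds for any two vertices that lie in the same block or in consecutive blocks.

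Index the blocks by $0,\dots,M-1$, and put $g=d\tau$. Since $n\ge10s$, we have $M>5g$. Pick a vertex in each of the blocks $2g,\dots,M-2g$, and join successive picks by paths of length at most $d$. The resulting walk stays in the blocks $g,\dots,M-g$. In this range, an edge changes the block index by at most $\tau$. Extract from the walk a path $P$ with the same ends. Every block is then within cyclic distance $2g$ of a block meeting $P$, so every vertex is within distance $2gd$ of $P$.

Let $U_1,\dots,U_p$ be the trees of a breadth-first search forest rooted at the vertices of $P$, in their order along $P$. Each lies in a ball of radius $2gd$, and hence has at most
\[
\sigma(4gd\tau+1)\le20\sigma\tau^2r^2\le\Lambda
\]
vertices. This proves (ii).
\end{proof}

\begin{theorem} \label{transitive}
There is an absolute constant $c>0$ with the following property. Let $G$ be any connected vertex-transitive graph, let $0<\eps<1/7$, and let $0<a_1\le\dots\le a_m$ have sum at most $(1-7\eps)W$. If $\mmax\le c\eps^{21}a_1$, then $G$ has pairwise disjoint connected sets $P_1,\dots,P_m$ with $\mu(P_i)>a_i$.
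\end{theorem}

\begin{proof}
Take $\lambda=a_1$ and $w=\lceil250/\eps^2\rceil$. For $c=2^{-19}251^{-10}$ we have $\Lambda\mmax\le\eps\lambda$, so Lemma \ref{dichotomy} applies. In case (i), use Corollary \ref{tough}. In case (ii), form $P_1,P_2,\dots$ from consecutive sets $U_j$, finishing $P_i$ as soon as its value exceeds $a_i$. Each $P_i$ uses value at most $(1+\eps)a_i$, and these amounts sum to less than $W$.
\end{proof}

\section{Variants of the Problem} \label{variants}

\subsection{Equal Population Variant}

The redistricting problems of \cite{boardman} require a partition of all of $V$ into $N$ connected districts, each with value within a factor $1\pm\rho$ of the average. We now show that such partitions exist in the absence of bottlenecks. We do not impose the restriction $\rho<1/(N+1)$ used there, and we have no partisan objective.

Algorithm \ref{alg} is not enough for this purpose, because it discards segments. We will choose paths that all carry a large load, so that each can be divided evenly with nothing left over.

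\begin{theorem} \label{districts}
Let $N\ge2$, $\lambda=W/N$ and $0<\eps\le1/20$. Suppose that
\[
\mmax\le\eta\le\frac{\eps\lambda}{\log_2(2N)}
\]
and that there is no $(\lambda/\eps,\eta)$-bottleneck. Then we can find in polynomial time a partition of $V$ into $N$ connected sets, each with value between $(1-8\eps)\lambda$ and $(1+8\eps)\lambda$.
\end{theorem}

\begin{proof}
Put $K=\lambda/\eps$ and $L=K/4$. We first find a family $\mathcal Q$ of disjoint paths and a flow to their union $Z$, with inflows at most $2\eta$ and no unrouted value, such that either $|\mathcal Q|=1$ or every path has load at least $L$.

If $W\le2K$, apply Lemma \ref{dfs} with threshold $W/2$. It gives a single path whose complement is $K$-scattered, and Lemma \ref{flow} gives the flow.

Suppose now that $W>2K$. Write $h(R)=\mu(R)-\eta|N(R)|$. The function $|R\cup N(R)|$ is submodular, so $h$ is supermodular. Starting from $\mathcal Q=\emptyset$, we perform local search on the potential
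\[
\Phi=u_\eta(Z)+L|\mathcal Q|,
\]
which is nonnegative and initially equals $W$. There are two moves.

\emph{Delete.} If a path $Q\in\mathcal Q$ has $u_\eta(Z\setminus Q)<u_\eta(Z)+L$, remove it. This decreases $\Phi$.

\emph{Add.} If $u_{2\eta}(Z)>0$, find $A\subseteq V\setminus Z$ with $\mu(A)>2\eta|N(A)|$. Then $h(A)>\mu(A)/2$. As $A$ is not a bottleneck, it has a component of value greater than $K$. Apply Lemma \ref{dfs} to every such component. This yields at most $\mu(A)/K$ disjoint paths in $A$ whose removal from $A$ leaves a $K$-scattered set. Add these paths to $\mathcal Q$, and let $Z'$ be the new union.

To analyze this move, let $R\subseteq V\setminus Z'$ attain $u_\eta(Z')$. The set $R\cap A$ is $K$-scattered, so $h(R\cap A)\le0$. The set $R\cup A$ avoids $Z$, so $h(R\cup A)\le u_\eta(Z)$. Supermodularity gives
\[
u_\eta(Z')=h(R)\le h(R\cup A)+h(R\cap A)-h(A)<u_\eta(Z)-\mu(A)/2 .
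\]
The new paths add at most $\mu(A)/4$ to $L|\mathcal Q|$. Hence $\Phi$ decreases by more than $\mu(A)/4>L$.

There are thus at most $W/L\le N\le n$ moves of the second kind, and each adds at most $n$ paths. The search ends in polynomial time. At that point, take a flow to $Z$ with inflows at most $\eta$ and unrouted value $u_\eta(Z)$. For $Q\in\mathcal Q$, removing the flow that ends in $Q$ leaves a flow to $Z\setminus Q$. Its unrouted value is $u_\eta(Z)$ plus the load of $Q$. Since $Q$ cannot be deleted, this load is at least $L$. Finally, $u_{2\eta}(Z)=0$. By Lemma \ref{flow}, we can route all the remaining value with inflows at most $2\eta$ without decreasing any load. This gives the required family and flow.

Let $\ell_Q$ be the load of $Q$. The numbers $\ell_Q/\lambda$ sum to $N$, so we can round them up or down to integers $n_Q$ with sum $N$. If $|\mathcal Q|=1$, then $\ell_Q/n_Q=\lambda$. Otherwise $n_Q\ge\frac1{4\eps}-1\ge\frac1{5\eps}$. In both cases,
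\[
|\ell_Q/n_Q-\lambda|\le5\eps\lambda .
\]
Every vertex of $Z$ has load at most $3\eta<\ell_Q/n_Q$. Cut $Q$ after the first vertex at which the running load reaches $j\ell_Q/n_Q$, for $j=1,\dots,n_Q-1$. This produces $n_Q$ nonempty segments, each with load within $3\eta$ of $\ell_Q/n_Q$.

All throughputs are at most $3\eta$. Applying Lemma \ref{rounding} to the $N$ segments gives a partition of $V$ into connected sets with values between
\[
\lambda-5\eps\lambda-6\eta\qquad\text{and}\qquad\lambda+5\eps\lambda+3\eta+3\eta\log_2N .
\]
Since $\log_2(2N)\ge2$, the hypothesis on $\eta$ puts both bounds within $8\eps\lambda$ of $\lambda$.
\end{proof}

\begin{corollary} \label{districtcases}
Let $N\ge2$, $\lambda=W/N$ and $0<\eps\le1/20$. There is a partition of $V$ into $N$ connected sets with values within $8\eps\lambda$ of $\lambda$ in each of the following cases.
\begin{itemize}
\item[(a)] $G$ is $t$-tough at scale $\lambda$ for some $t\ge\eps^{-2}\log_2(2N)$.
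\item[(b)] $G$ is vertex-transitive and $\mmax\le c\eps^{21}\lambda/(\log_2(2N))^{10}$, with $c$ as in Theorem \ref{transitive}.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), Corollary \ref{tough} shows that Theorem \ref{districts} applies with $\eta=\lambda/(\eps t)$. For (b), apply Lemma \ref{dichotomy} with $w=\lceil250\eps^{-2}\log_2(2N)\rceil$, for which $\Lambda\mmax\le\eps\lambda$. Its case (i) is covered by (a). In its case (ii), cut the sequence $U_1,\dots,U_p$ where the running value first reaches $\lambda,2\lambda,\dots,(N-1)\lambda$. Each part then has value within $\eps\lambda$ of $\lambda$.
\end{proof}

\section{Future Work} \label{future}

The hypothesis of Theorem \ref{main} does not depend on the number of parts, while that of Theorem \ref{districts} contains a factor $\log_2(2N)$. This factor comes only from the upper bound in Lemma \ref{rounding}. We do not know whether a better choice of paths removes it.

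Theorem \ref{sharp} shows that the loss is of the right order in terms of bottlenecks. In terms of toughness, Corollary \ref{tough} loses a fraction $O(t^{-1/2})$, and the true loss may be $O(1/t)$. For vertex-transitive graphs with unit values, Lov\'asz's conjecture would give no loss at all. Whether every such connected graph contains $\lfloor n/k\rfloor$ disjoint connected sets of size $k$, for every $k$, is a weaker question that our methods do not settle.

Finally, our results concern one positive measure. A version for two measures, such as population and votes, would show when the absence of bottlenecks also lets a map drawer control the number of districts that a party wins.

\end{document}
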